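\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathcal F}
\newcommand{\ind}{\mathcal I}
\newcommand{\var}{\operatorname{var}}

\begin{document}
\begin{center}
{\Large Minimax Conditional Probability Weighting for Population Causal Effects with Clustered Data}\\[0.15in]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Conditioning on treatment counts removes an unmeasured cluster-level confounder from a logistic propensity score. The resulting weights discard every cluster that lacks a treatment level, and so they are biased for the population effect. We propose a corrected estimator that is minimax within a constant factor for every number of clusters $m$ and every minimum cluster size $k$. It allows multiple treatments, unknown slopes, and arbitrary dependence between the confounder, the covariates and the outcomes. We determine the exact exponent of the minimax risk and show that root-$m$ estimation has a sharp threshold at $k=\log m/(2\gamma)+O(\log\log m)$, where $\gamma$ solves an extremal problem. Above the threshold the estimator is asymptotically normal, with a consistently estimable variance. For a binary treatment, uncorrected conditional weighting needs clusters that are asymptotically at least $3.8$ times as large.
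\end{abstract}

\section{Introduction}

Patients are treated in hospitals, pupils are taught in schools, and animals are raised in herds. In each case the cluster has features that affect both who is treated and how they respond, and these features are seldom recorded. Little is usually known about how they relate to the recorded covariates or to the outcome, so a method of adjustment should leave both relations unrestricted.

Weighting by the inverse of the propensity score (Rosenbaum and Rubin, 1983) requires some way of handling the cluster effect. Li et al.\ (2013) compared random effects, which must be independent of the covariates, with fixed effects, which are poorly estimated in small clusters. Skinner and D'Arrigo (2011) eliminated the cluster effect by conditional logistic regression. He (2018) developed this idea into the inverse conditional probability weighted (ICPW) estimator. The main results of that paper state that the estimator is unbiased under any dependence involving the confounder, and asymptotically normal. They rest on a positivity assumption that sets aside clusters in which all units receive the same treatment. Such clusters occur with positive probability under the logistic model, and they are selected on the confounder.

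Related work also uses restrictions of this kind. Yang (2018) assumes that both treatments appear in each cluster. Arkhangelsky and Imbens (2024) give doubly robust inference for a subpopulation with overlap. Ben-Michael et al.\ (2026) pool small clusters under an exponential family model for covariates and treatment. In panel data, Chernozhukov et al.\ (2013) and Davezies et al.\ (2021) obtain bounds on average effects that shrink geometrically with the panel length. Beyhum et al.\ (2026) obtain geometrically small bias for the average of a known function of the fixed effects. Zeng et al.\ (2024) give minimax bounds for treatment effects with many discrete strata. To our knowledge, neither the best attainable error for the population effect in the model of He (2018) nor the best constant in the required cluster size has been determined.

This paper determines both. We construct an estimator $\hat\tau$ whose worst-case root mean squared error is within a constant factor of the minimax value $\mathcal R(m,k)$, and prove that
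\[
c\{m^{-1/2}+e^{-k\Gamma(s)}\}\le \mathcal R(m,k)\le C\{m^{-1/2}+k^{2K+2}e^{-k\Gamma(s)}\},\qquad s=\frac{\log m}{2k},
\]
where $K+1$ is the number of treatment levels and $\Gamma$ is defined in \eqref{eq:Gamma}. We then prove asymptotic normality down to the threshold below which no estimator has the root-$m$ rate. For binary propensity scores in $[0.1,0.9]$, the threshold lies between $0.84\log m$ and $1.21\log m$. The ICPW estimator needs more than $4.7\log m$ units per cluster.

Several of our tools are borrowed. The duality between linear estimators and two-point lower bounds follows Donoho and Liu (1991), Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019). Polynomial and complex-analytic corrections for unseen categories appear in the last of these papers, in Moitra and Saks (2013), and in Wu and Yang (2019). The difficulty specific to our problem is that units in one cluster have different propensity scores, so the bias is a rational function of $K$ variables whose poles depend on the covariates. We show that this does not change the worst-case exponent. The proof combines the extension theorem of Ohsawa and Takegoshi (1987) with the mean value inequality, as Demailly (1992) did in complex geometry.

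Section 2 gives the model and two theorems on the sufficient statistic. Section 3 presents the estimator and its minimax property. Section 4 treats the threshold and inference, and Section 5 is a discussion. All proofs are collected in the Supplementary Materials.

\section{Basic Setup}
\subsection{Data Structure and Estimand}

We observe $m\ge2$ independent and identically distributed clusters. Cluster $i$ has a possibly random number $n_i$ of units. Unit $j$ has covariates $X_{ij}\in\mathbb R^d$, treatment $A_{ij}\in\{0,\dots,K\}$, potential outcomes $Y_{ij}(a)$, and observed outcome $Y_{ij}=Y_{ij}(A_{ij})$. The confounder $U_i=(U_{i0},\dots,U_{iK})$, with $U_{i0}=0$, is unobserved. Let $\F_i$ be generated by $n_i$, $X_i=(X_{ij})_j$, $U_i$ and all potential outcomes of the cluster. Bars denote averages within a cluster.

The estimand is
\[
\tau=\sum_{a=0}^K\alpha_a\mu_a,\qquad \mu_a=E\{\bar Y_i(a)\},
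\]
for a fixed $\alpha\neq0$. This covers a mean potential outcome and the average treatment effect $\mu_1-\mu_0$. Clusters of different sizes count equally.

\subsection{Assumptions and Propensity Score}

\begin{assumption}[Assignment]\label{a1}
Given $\F_i$, the treatments $A_{ij}$ are independent, and $P(A_{ij}=h\mid\F_i)=p_h(X_{ij},\beta,U_i)$, where
\[
p_h(x,b,u)=\frac{\exp(x^Tb_h+u_h)}{\sum_{h'=0}^K\exp(x^Tb_{h'}+u_{h'})},\qquad b_0=0,\quad b=(b_1,\dots,b_K)\in\mathbb R^{dK}.
\]
\end{assumption}
This combines the ignorability assumption and the multinomial model of He (2018).

\begin{assumption}[Unit-level positivity]\label{a2}
For a known $L>0$, almost surely $p_h(X_{ij},\beta,U_i)\le e^Lp_{h'}(X_{ij},\beta,U_i)$ for all $j,h,h'$.
\end{assumption}
Each propensity score then lies in $I=[\epsilon,\bar\epsilon]$, where $\epsilon=(1+Ke^L)^{-1}$ and $\bar\epsilon=(1+Ke^{-L})^{-1}$. For $K=1$ the assumption says exactly that the scores lie in $[\epsilon,1-\epsilon]$. No realized treatment vector is excluded.

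\begin{assumption}[Regularity]\label{a3}
Almost surely $n_i\ge k\ge2$, $|Y_{ij}(a)|\le1$ and $|X_{ij}|\le1$. Also $|\beta|\le M$, and the smallest eigenvalue of $E\{n_i^{-1}\sum_j(X_{ij}-\bar X_i)(X_{ij}-\bar X_i)^T\}$ is at least $\kappa$.
\end{assumption}
We fix $M>0$ and $0<\kappa\le\kappa_0^2/(3d)$, where $\kappa_0=\min\{1,L/(2M)\}$. Taking $\kappa$ small only weakens the assumption. Let $\mathcal P_k$ be the class of laws satisfying Assumptions \ref{a1}--\ref{a3}, and define
\[
\mathcal R(m,k)=\inf_{\tilde\tau}\sup_{P\in\mathcal P_k}\{E_P(\tilde\tau-\tau)^2\}^{1/2},
\]
with the infimum over all estimators. Positive constants $c,C$ depend only on $(K,d,L,M,\kappa,\alpha)$ and may change from line to line.

\subsection{Two Theorems on the Sufficient Statistic}

The vector $T_i$ of counts $T_{ia}=\sum_j\ind(A_{ij}=a)$ is sufficient for $U_i$. Our first theorem handles clusters in which level $a$ is present. Define $Z_{ijl}\in\mathbb R^{dK}$ by $b^TZ_{ijl}=(X_{ij}-X_{il})^T(b_{A_{ij}}-b_{A_{il}})$ for all $b$, and put
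\begin{equation}\label{eq:S}
W_{ij}(b)=\frac1{T_{i,A_{ij}}}\sum_{l=1}^{n_i}e^{-b^TZ_{ijl}},\qquad
S_{ia}(b)=\frac1{n_i}\sum_{j=1}^{n_i}\ind(A_{ij}=a)W_{ij}(b)Y_{ij}.
\end{equation}

\begin{theorem}\label{t1}
Under Assumption \ref{a1}, $E\{\ind(A_{ij}=a)W_{ij}(\beta)\mid\F_i,T_i\}=\ind(T_{ia}>0)$. Consequently $E\{S_{ia}(\beta)\mid\F_i,T_i\}=\bar Y_i(a)\ind(T_{ia}>0)$.
\end{theorem}

\begin{remark}
By Theorem \ref{t1}, the ICPW weight $1/P(A_{ij}=a\mid X_i,T_i)$ equals $E\{W_{ij}(\beta)\mid X_i,T_i,A_{ij}=a\}$. We use $W_{ij}$ because it needs no enumeration of treatment vectors. The exchange argument behind it is familiar from Mantel--Haenszel estimation (Liang, 1987).
\end{remark}

The second theorem handles the missing clusters. Call a real function $r$ of the counts a \emph{correction} for level $a$ if $r(t)=1$ whenever $t_a=0$. For any correction, Theorem \ref{t1} gives
\[
E[\{1-r(T_i)\}S_{ia}(\beta)\mid\F_i]=\bar Y_i(a)\,[1-E\{r(T_i)\mid\F_i\}].
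\]
We therefore want the mean of $r$ to be small for every possible confounder, without its second moment being large.

Consider covariates $x=(x_1,\dots,x_n)$ with $|x_j|\le1$, and a slope with $|b|\le M$. The confounders allowed by Assumption \ref{a2} form the polytope
\[
\Omega(x,b)=\{u:\ u_0=0,\ \ u_h-u_{h'}\le L-\max_jx_j^T(b_h-b_{h'})\ \text{ for all }h,h'\}.
\]
Call $(x,b)$ \emph{feasible} if this set is nonempty. Write $E_{x,b,u}$ for expectation under independent treatments with probabilities $p_h(x_j,b,u)$. For feasible $(x,b)$ define
\begin{equation}\label{eq:N}
N(r)^2=\max_{u\in\Omega(x,b)}\Big[\{E_{x,b,u}r(T)\}^2+\frac1mE_{x,b,u}r(T)^2\Big],\qquad \rho_a(x,b)=\min_rN(r),
\end{equation}
where the minimum is over corrections for level $a$. The minimizer is unique because $N^2$ is strictly convex and coercive. Let $\rho(m,k)$ be the supremum of $\rho_a(x,b)$ over levels with $\alpha_a\ne0$ and feasible pairs with $n\ge k$.

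To evaluate $\rho$, define for $\zeta\in\mathbb C$ and $s\ge0$
\begin{align}
Q(\zeta)&=\frac12\min_{p\in I}\log\Big\{\frac{|\zeta|^2}{p}+\frac{|1-\zeta|^2}{1-p}\Big\},\nonumber\\
\Gamma(s)&=\sup\{\varphi(0):\ \varphi\text{ subharmonic on }\mathbb C,\ \ \varphi\le0\text{ on }I,\ \ \varphi\le s+Q\text{ on }\mathbb C\}.\label{eq:Gamma}
\end{align}
This is a weighted extremal function of the kind studied in potential theory (Saff and Totik, 1997), and it depends only on $I$. Put
\[
\delta(m,n)=\exp\Big\{-n\,\Gamma\Big(\frac{\log m}{2n}\Big)\Big\}.
\]

\begin{theorem}\label{t2}
For every level $a$ and every feasible $(x,b)$ of size $n\ge2$,
\[
\rho_a(x,b)\le Cn^{2K+2}\delta(m,n),\qquad \rho_a(x,0)\ge\delta(m,n).
\]
Moreover $\delta(m,k)\le\rho(m,k)\le Ck^{2K+2}\delta(m,k)$.
\end{theorem}

\begin{remark}
Up to a polynomial factor, no arrangement of covariates within a cluster is harder than the one in which all units share a propensity score. This is the main technical step of the paper.
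\end{remark}

\section{Proposed Methodology}
\subsection{Corrected Conditional Weighting Estimator}

We estimate $\beta$ by a pairwise conditional likelihood in the manner of Liang (1987), with loss
\[
\Lambda_i(b)=n_i^{-2}\sum_{j,l}\log(1+e^{-b^TZ_{ijl}}).
\]
Algorithm \ref{alg} defines the estimator. It requires one finite-dimensional convex program for each small cluster and each level with $\alpha_a\ne0$. The function $\Gamma$ is not needed to compute it.

\begin{algorithm}[h]
\caption{Corrected conditional weighting estimator of $\tau$}\label{alg}
\begin{algorithmic}[1]
\State Split the clusters into two halves whose sizes differ by at most one. On each half, minimize $\sum_i\Lambda_i(b)$ over $|b|\le M$. Let $\hat\beta_{(i)}$ be the estimate from the half that does not contain $i$.
\State If $(1-\epsilon)^{n_i}\le1/m$, set $r_{ia}=\ind(T_{ia}=0)$.
\State Otherwise let $\lambda_i$ be the largest $\lambda\in[0,1]$ for which $(X_i,\lambda\hat\beta_{(i)})$ is feasible. Solve \eqref{eq:N} at $(X_i,\lambda_i\hat\beta_{(i)})$ and set $r_{ia}=r(T_i)$.
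\State Let $\hat\mu_a$ be $m^{-1}\sum_i(1-r_{ia})S_{ia}(\hat\beta_{(i)})$, truncated to $[-2,2]$. Return $\hat\tau=\sum_a\alpha_a\hat\mu_a$.
\end{algorithmic}
\end{algorithm}

\subsection{Minimax Robustness of the Estimator}

Our main result is that no estimator guards substantially better against the unmeasured confounder.

\begin{theorem}\label{t3}
For all $m\ge2$ and $k\ge2$,
\[
c\{m^{-1/2}+\rho(m,k)\}\le\mathcal R(m,k)\le\sup_{P\in\mathcal P_k}\{E_P(\hat\tau-\tau)^2\}^{1/2}\le C\{m^{-1/2}+\rho(m,k)\}.
\]
\end{theorem}

Together with Theorem \ref{t2}, this gives the bounds stated in the Introduction.

\begin{remark}
The function $\Gamma$ is bounded, by \eqref{eq:facts} below. Hence no estimator of the population effect is uniformly consistent when $k$ stays bounded. In that regime one must change the estimand or add assumptions.
\end{remark}

\begin{remark}\label{r:icpw}
For comparison with ICPW, take $K=1$, $n_i=k$ and a known slope $\beta=0$. Let the common propensity score $p$ of a cluster be $\epsilon$ or $1/2$ with equal probability, and let $Y_{ij}(0)=0$ and $Y_{ij}(1)=\ind(p=\epsilon)$. The average effect is $1/2$. After clusters with a single treatment are removed, ICPW equals the fraction of the remaining clusters with $p=\epsilon$. Given that some cluster remains, its mean is $(1-q_1)/(2-q_1-q_2)$, where $q_1=\epsilon^k+(1-\epsilon)^k$ and $q_2=2^{1-k}$. Its absolute bias is thus at least $(q_1-q_2)/4\ge c(1-\epsilon)^k$. The root-$m$ rate for ICPW requires $k\ge\log m/(2\gamma_0)-O(1)$, where $\gamma_0=-\log(1-\epsilon)$.
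\end{remark}

\section{Asymptotic Properties}

Limits are taken as $m\to\infty$. Both $k$ and the law $P\in\mathcal P_k$ may vary with $m$. We treat the slope first, then the rate for $\tau$, and finally the limiting distribution.

\subsection{Properties of the Estimator of $\beta$}

Let $\psi_i(b)=-\nabla\Lambda_i(b)$ and $J=E\nabla^2\Lambda_i(\beta)$.

\begin{theorem}\label{t4}
We have $E\{\psi_i(\beta)\mid\F_i\}=0$ and $E|\psi_i(\beta)|^2\le C/k$, and the smallest eigenvalue of $J$ is at least $c$. Let $\hat\beta$ be the estimate from one half $\mathcal H$. There is an event $\mathcal E$, determined by that half, such that
\[
P(\mathcal E^c)\le C/m,\qquad |\hat\beta-\beta|\le1/\log m\ \text{ on }\mathcal E,\qquad E(|\hat\beta-\beta|^2;\mathcal E)\le C/(mk).
\]
If $\limsup|\beta|<M$, then $\hat\beta-\beta=|\mathcal H|^{-1}\sum_{i\in\mathcal H}J^{-1}\psi_i(\beta)+o_p\{(mk)^{-1/2}\}$.
\end{theorem}

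\subsection{Rate of Convergence and the Cluster Size Threshold}

\begin{theorem}\label{t5}
The equation $\Gamma(\gamma)=\gamma$ has a unique solution $\gamma>0$. Let $k^*=\log m/(2\gamma)$.
\begin{enumerate}
\item[(i)] If $k-k^*\to-\infty$, then $\sqrt m\,\mathcal R(m,k)\to\infty$. There is a constant $C_0$ such that $k\ge k^*+C_0\log\log m$ implies $\sqrt{mk}\,\rho(m,k)\to0$, and hence $\mathcal R(m,k)\asymp m^{-1/2}$.
\item[(ii)] If $k/\log m\to\nu\in(0,\infty)$, then $\mathcal R(m,k)=m^{-\min\{1/2,\ \nu\Gamma(1/(2\nu))\}+o(1)}$.
\item[(iii)] Let $K=1$ and define $g>0$ by $\cosh g=1/(1-2\epsilon)$. Then $\Gamma(s)\le g$, with equality if and only if $s\ge\log(2\cosh g)$. Furthermore $\gamma<g$ and
\[
3.8\,\gamma_0\le g\tanh g\le\gamma\le\tfrac12\log(1+4\sinh^2g).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
A binary treatment thus has three regimes. For $k\le\log m/\{2\log(2\cosh g)\}$, the risk is $e^{-kg}$ up to a polynomial in $k$, however large $m$ is. Between this point and $k^*$, the exponent depends on both $m$ and $k$. Beyond $k^*+C_0\log\log m$, the risk has order $m^{-1/2}$. At the start of the last regime, the worst-case error of ICPW still exceeds $m^{-1/7}$ for large $m$, by Remark \ref{r:icpw}. For $\epsilon=0.1$ we have $g=\log2$ and $0.415\le\gamma\le0.590$, against $\gamma_0\approx0.105$.
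\end{remark}

\begin{remark}
The correction has to use the covariates. Suppose $K=1$, $M\ge L$, and $r$ does not depend on them. Then $Er(T)$ is affine in each of the $k$ propensity scores and equals one when they all vanish. Extrapolating in each score from $\{\epsilon,1-\epsilon\}$ to zero shows that $|Er(T)|\ge(1-2\epsilon)^k$ at some point of $\{\epsilon,1-\epsilon\}^k$. The corresponding exponent satisfies $\log\cosh g<g\tanh g\le\gamma$.
\end{remark}

\subsection{Asymptotic Normality of the Estimator of $\tau$}

Let $\tilde S_{ia}(b)=S_{ia}(b)+\bar Y_i(a)\ind(T_{ia}=0)$ and $D=\sum_a\alpha_aE\nabla S_{ia}(\beta)$. Define
\[
\xi_i=\sum_a\alpha_a\tilde S_{ia}(\beta)-\tau+D^TJ^{-1}\psi_i(\beta),\qquad \sigma^2=E\xi_i^2,\qquad \sigma_0^2=\var\Big\{\sum_a\alpha_a\bar Y_i(a)\Big\}.
\]
Let $\hat D$ and $\hat J$ be the sample averages corresponding to $D$ and $J$, evaluated at $\hat\beta_{(i)}$. Put $\hat\sigma^2=m^{-1}\sum_i\hat\xi_i^2$, where
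\[
\hat\xi_i=\sum_a\alpha_a(1-r_{ia})S_{ia}(\hat\beta_{(i)})-\hat\tau+\hat D^T\hat J^{-1}\psi_i(\hat\beta_{(i)}).
\]

\begin{theorem}\label{t6}
Suppose $k\ge k^*+C_0\log\log m$ and $\limsup|\beta|<M$. Then
\[
\hat\tau-\tau=\frac1m\sum_{i=1}^m\xi_i+o_p\{(mk)^{-1/2}\},\qquad \sigma_0^2\le\sigma^2\le\sigma_0^2+C/k .
\]
If also $\liminf k\sigma^2>0$ and $m\sigma^2\to\infty$, then $\hat\sigma/\sigma\to1$ in probability and $\sqrt m(\hat\tau-\tau)/\hat\sigma\to N(0,1)$ in distribution.
\end{theorem}

\begin{remark}
If $\sigma_0$ is bounded away from zero, the last two conditions hold and $\sigma/\sigma_0\to1$. The estimator is then asymptotically as precise as the sample average computed from all potential outcomes. The variances stated in Theorems 6 and 7 of He (2018) contain only the contribution from estimating $\beta$. The sampling variation of the weighted average at the true $\beta$ is not negligible in general, and $\xi_i$ includes it.
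\end{remark}

\section{Discussion}

Conditioning on the treatment counts removes confounding within the clusters that contain a given level. The correction extends that conclusion to the whole population as accurately as the data permit, and it adds no model for the confounder or the outcome.

The results have limits. The method needs an overlap bound $L$ and bounded outcomes, and its weights may be negative. The lower bound uses outcomes that are strongly dependent within clusters, so an outcome model could permit faster rates. We have no closed form for $\gamma$, and the threshold is located only within a window of width $O(\log\log m)$. This study is theoretical, and performance at moderate sample sizes remains to be examined numerically.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Arkhangelsky, D. and G. W. Imbens (2024). Fixed effects and the generalized Mundlak estimator. \emph{Review of Economic Studies} 91, 2545--2571.

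Ben-Michael, E., A. Feller, and L. Keele (2026). A weighting framework for clusters as confounders in observational studies. arXiv:2602.05041.

Beyhum, J., G. Dhaene, C. Pakel, and M. Weidner (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.

Chernozhukov, V., I. Fern\'andez-Val, J. Hahn, and W. Newey (2013). Average and quantile effects in nonseparable panel models. \emph{Econometrica} 81, 535--580.

Davezies, L., X. D'Haultf\oe uille, and L. Laage (2021). Identification and estimation of average causal effects in fixed effects logit models. arXiv:2105.00879.

Demailly, J.-P. (1992). Regularization of closed positive currents and intersection theory. \emph{Journal of Algebraic Geometry} 1, 361--409.

Donoho, D. L. and R. C. Liu (1991). Geometrizing rates of convergence, II. \emph{Annals of Statistics} 19, 633--667.

Egorychev, G. P. (1981). The solution of van der Waerden's problem for permanents. \emph{Advances in Mathematics} 42, 299--305.

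Falikman, D. I. (1981). Proof of the van der Waerden conjecture regarding the permanent of a doubly stochastic matrix. \emph{Mathematical Notes} 29, 475--479.

Gurvits, L. (2008). Van der Waerden/Schrijver--Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all. \emph{Electronic Journal of Combinatorics} 15, R66.

He, Z. (2018). Inverse conditional probability weighting with clustered data in causal inference. arXiv:1808.01647.

Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. \emph{Journal of Research of the National Bureau of Standards} 49, 263--265.

Juditsky, A. and A. Nemirovski (2009). Nonparametric estimation by convex programming. \emph{Annals of Statistics} 37, 2278--2300.

Li, F., A. M. Zaslavsky, and M. B. Landrum (2013). Propensity score weighting with multilevel data. \emph{Statistics in Medicine} 32, 3373--3387.

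Liang, K.-Y. (1987). Extended Mantel--Haenszel estimating procedure for multivariate logistic regression models. \emph{Biometrics} 43, 289--299.

Moitra, A. and M. Saks (2013). A polynomial time algorithm for lossy population recovery. arXiv:1302.1515.

Ohsawa, T. and K. Takegoshi (1987). On the extension of $L^2$ holomorphic functions. \emph{Mathematische Zeitschrift} 195, 197--204.

Polyanskiy, Y. and Y. Wu (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Rosenbaum, P. R. and D. B. Rubin (1983). The central role of the propensity score in observational studies for causal effects. \emph{Biometrika} 70, 41--55.

Saff, E. B. and V. Totik (1997). \emph{Logarithmic Potentials with External Fields}. Springer.

Skinner, C. J. and J. D'Arrigo (2011). Inverse probability weighting for clustered nonresponse. \emph{Biometrika} 98, 953--966.

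Wu, Y. and P. Yang (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Annals of Statistics} 47, 857--883.

Yang, S. (2018). Propensity score weighting for causal inference with clustered data. \emph{Journal of Causal Inference} 6. arXiv:1703.06086.

Zeng, Z., S. Balakrishnan, Y. Han, and E. H. Kennedy (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

\endgroup

\newpage
\appendix
\begin{center}{\Large Supplementary Materials}\end{center}

\section{Proof of Theorem \ref{t1}}

Drop the index $i$. Given $\F$, the probability of a treatment vector $A$ is proportional to $\exp(\sum_jX_j^T\beta_{A_j}+U^TT)$. Exchanging entries $j$ and $l$ is a bijection that preserves $T$, reverses the sign of $Z_{jl}$, and multiplies the probability by $e^{-\beta^TZ_{jl}}$. Hence
\[
E\{\ind(A_j=a)e^{-\beta^TZ_{jl}}\mid\F,T\}=P(A_l=a\mid\F,T).
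\]
The right side sums over $l$ to $T_a$, which proves the first claim. The second follows because $Y_j(a)$ is $\F$-measurable. \qed

\section{Proof of Theorem \ref{t2}}

We use two published results.

\emph{Extension theorem} (Ohsawa and Takegoshi, 1987). Let $\mathcal B$ be a bounded pseudoconvex domain, $\mathcal L$ a complex hyperplane, and $\Phi$ plurisubharmonic on $\mathcal B$. Every holomorphic $f$ on $\mathcal B\cap\mathcal L$ with $\int_{\mathcal B\cap\mathcal L}|f|^2e^{-\Phi}<\infty$ has a holomorphic extension $F$ to $\mathcal B$ with
\[
\int_{\mathcal B}|F|^2e^{-\Phi}\le C_{\mathcal B}\int_{\mathcal B\cap\mathcal L}|f|^2e^{-\Phi}.
\]
The constant $C_{\mathcal B}$ depends only on the diameter of $\mathcal B$.

\emph{Van der Waerden inequality} (Egorychev, 1981; Falikman, 1981). An $n\times n$ doubly stochastic matrix has permanent at least $n!/n^n$.

\paragraph{Step 1: properties of $\Gamma$.}
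Let $G\ge0$ be the Green function of $I$, given by
\[
(\bar\epsilon-\epsilon)\cosh G(\zeta)=|\zeta-\epsilon|+|\zeta-\bar\epsilon|.
\]
It is continuous and subharmonic, zero on $I$, harmonic elsewhere, and equal to $\log|\zeta|+O(1)$ at infinity. The formula gives $G(\zeta)\le C\operatorname{dist}(\zeta,I)^{1/2}$.

Call $\varphi$ \emph{admissible at} $s$ if it satisfies the constraints in \eqref{eq:Gamma}. Such a function is at most $\log|\zeta|+O(1)$ at infinity. The maximum principle on $\mathbb C\setminus I$ gives $\varphi\le(1+\eta)G$ for every $\eta>0$, so $\varphi\le G$.

Convex combinations of admissible functions show that $\Gamma$ is concave, and it is clearly nondecreasing. We have $Q=0$ on $I$ and $Q(0)=\gamma_0/2$, where $\gamma_0=-\log(1-\epsilon)$. The function $\log|1-\zeta|+\gamma_0/2$ is at most $Q$, so it is admissible at $0$. Therefore
\begin{equation}\label{eq:facts}
\Gamma(0)=\gamma_0/2,\qquad \Gamma(s)\le\min\{G(0),\,s+\gamma_0/2\}.
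\end{equation}
For $n\ge k$, concavity gives $n\Gamma(ks/n)\ge k\Gamma(s)+(n-k)\Gamma(0)$. Combining this with \eqref{eq:facts},
\begin{equation}\label{eq:mono}
m^{-1/2}(1-\epsilon)^{n/2}\le\delta(m,n)\le(1-\epsilon)^{(n-k)/2}\delta(m,k).
\end{equation}
Since $n\le k(1+n-k)$, the last assertion of the theorem follows from the first two and \eqref{eq:mono}. In the rest of this proof, $s=\log m/(2n)$ and $\delta=\delta(m,n)$.

\paragraph{Step 2: the lower bound.}
Let $b=0$. For each $p\in I$, some $u\in\Omega(x,0)$ gives probability $p$ to level $a$ and $(1-p)/K$ to each other level. Under these laws, the distribution of $T$ given $T_a$ does not depend on $p$. For a correction $r$, put $\bar r(l)=E\{r(T)\mid T_a=l\}$ and
\[
R(\zeta)=\sum_{l=0}^n\bar r(l)\binom nl\zeta^l(1-\zeta)^{n-l}.
\]
Then $R(0)=1$ and $|R|\le N(r)$ on $I$. The Cauchy--Schwarz and Jensen inequalities give, for each $p\in I$,
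\[
|R(\zeta)|^2\le mN(r)^2\Big\{\frac{|\zeta|^2}p+\frac{|1-\zeta|^2}{1-p}\Big\}^n .
\]
Thus $n^{-1}\log|R/N(r)|$ is admissible at $s$. Evaluating it at zero gives $N(r)\ge\delta$.

\paragraph{Step 3: construction of a correction.}
Fix a feasible $(x,b)$. For $z\in\mathbb C^{K+1}$ define
\[
\theta_{jh}=e^{(x_j-x_1)^Tb_h},\qquad \ell_j(z)=\sum_h\theta_{jh}z_h,\qquad \Pi(z)=\prod_{j=1}^n\ell_j(z)=\sum_tc_tz^t .
\]
The last sum runs over all count vectors. There are at most $(n+1)^K$ of them, and each $c_t$ is positive. For a nonzero vector $v\ge0$, independent treatments with probabilities $p_{jh}=\theta_{jh}v_h/\ell_j(v)$ have count distribution $P_v(t)=c_tv^t/\Pi(v)$. A confounder $u\in\Omega(x,b)$ corresponds to $v_h=p_h(x_1,b,u)$. For such a $v$ we have $v_h\ge\epsilon$, $\sum_hv_h=1$ and $p_{jh}\in I$.

Choose $\varphi$ admissible at $s$ with $\varphi(0)\ge\Gamma(s)-1/n$. The function $H(y_1,y_2)=\log|y_2|+\varphi(y_1/y_2)$ is plurisubharmonic on $\{y_2\neq0\}$, and
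\begin{equation}\label{eq:H}
e^{2H(y_1,y_2)}\le e^{2s}\Big\{\frac{|y_1|^2}{p}+\frac{|y_2-y_1|^2}{1-p}\Big\}\qquad(p\in I).
\end{equation}
It is locally bounded above near $\{y_2=0\}$, so taking upper limits extends it to a plurisubharmonic function on $\mathbb C^2$. The extension still satisfies \eqref{eq:H}. Put
\[
\Phi(z)=2\sum_{j=1}^nH\big(\theta_{ja}z_a,\ell_j(z)\big).
\]
This function is plurisubharmonic and invariant under $z\mapsto e^{i\vartheta}z$. Almost everywhere on the hyperplane $\{z_a=0\}$ we have $|\Pi|^2e^{-\Phi}=e^{-2n\varphi(0)}\le e^2\delta^2$. The extension theorem on the ball $\mathcal B=\{|z|<2\}$ therefore gives a holomorphic $F$ with
\begin{equation}\label{eq:OT}
F=\Pi\ \text{ on }\{z_a=0\},\qquad \int_{\mathcal B}|F|^2e^{-\Phi}\le C\delta^2 .
\end{equation}
Replace $F$ by $(2\pi)^{-1}\int_0^{2\pi}F(e^{i\vartheta}z)e^{-in\vartheta}d\vartheta$. By invariance and Jensen's inequality, \eqref{eq:OT} still holds, and $F$ is now a homogeneous polynomial of degree $n$. Write $F(z)=\sum_tr(t)c_tz^t$. Then $r(t)=1$ whenever $t_a=0$, and $E_vr(T)=F(v)/\Pi(v)$. The mean value inequality for $|F|^2$ gives, for $|z|\le1$ and $0<\eta\le1$,
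\begin{equation}\label{eq:mean}
|F(z)|^2\le C\delta^2\eta^{-2K-2}\sup_{|z'-z|<\eta}e^{\Phi(z')}.
\end{equation}

\paragraph{Step 4: the mean.}
Fix $v$ corresponding to some $u\in\Omega(x,b)$, and take $z=v$ and $\eta=\epsilon/n^2$. If $|z'-v|<\eta$, each ratio $z'_h/v_h$ is within $n^{-2}$ of one. So is $\ell_j(z')/\ell_j(v)$, which is a convex combination of these ratios. Hence $\zeta_j=\theta_{ja}z_a'/\ell_j(z')$ is within $3n^{-2}$ of $p_{ja}\in I$, and $\varphi(\zeta_j)\le G(\zeta_j)\le C/n$. It follows that $e^{\Phi(z')}\le C\Pi(v)^2$. By \eqref{eq:mean},
\begin{equation}\label{eq:bias}
|E_vr(T)|\le Cn^{2K+2}\delta .
\end{equation}

\paragraph{Step 5: the second moment.}
For the same $v$, define $\|z\|_j^2=\sum_hp_{jh}|z_h/v_h|^2$. This lies between $\epsilon|z|^2$ and $\epsilon^{-2}|z|^2$. Apply \eqref{eq:H} with $p=p_{ja}$, and apply Cauchy--Schwarz to the sum over $h\ne a$. Since $e^{2ns}=m$,
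\[
e^{\Phi(z)}\le m\prod_j\sum_h\frac{|\theta_{jh}z_h|^2}{p_{jh}}=m\,\Pi(v)^2\prod_j\|z\|_j^2 .
\]
If $|z|=1$ and $|z'-z|<1/n$, then $\|z'\|_j\le(1+C/n)\|z\|_j$. Thus \eqref{eq:mean} gives
\[
|F(z)|^2\le B\,\Pi(v)^2\prod_j\|z\|_j^2,\qquad B=Cn^{2K+2}m\delta^2,
\]
on the unit sphere, and by homogeneity everywhere.

Take a nonzero $w\ge0$ and substitute $z_h=v_h\sqrt{w_h}e^{i\vartheta_h}$. Then $\prod_j\|z\|_j^2=\sum_tP_v(t)w^t$. Averaging over the angles yields
\[
\sum_t|r(t)|^2P_v(t)^2w^t\le B\sum_tP_v(t)w^t .
\]
With $v'_h=v_hw_h$, this says that
\begin{equation}\label{eq:pars}
\sum_t|r(t)|^2P_v(t)P_{v'}(t)\le B\qquad\text{for every nonzero }v'\ge0 .
\end{equation}

We claim that for each $t$ there is a $v'$ with $P_{v'}(t)\ge(n+1)^{-K}$. This is a coefficient bound of the type studied by Gurvits (2008). Maximize $P_{v'}(t)$ over probability vectors supported on $\{h:t_h>0\}$. The function is scale invariant and vanishes on the relative boundary. At the maximum, differentiation in $\log v'_h$ therefore gives $\sum_jp'_{jh}=t_h$, where $p'_{jh}=\theta_{jh}v_h'/\ell_j(v')$. The matrix with $t_h$ copies of the column $(p'_{jh}/t_h)_j$ is doubly stochastic, and its permanent is $P_{v'}(t)\prod_ht_h!/t_h^{t_h}$. By the van der Waerden inequality,
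\[
P_{v'}(t)\ge\frac{n!}{\prod_ht_h!}\prod_h(t_h/n)^{t_h}.
\]
The right side is the largest probability of the multinomial law with parameter $t/n$, because $t_h^l/l!$ is maximized at $l=t_h$. It is therefore at least $(n+1)^{-K}$, which proves the claim.

Now \eqref{eq:pars} gives $|r(t)|^2P_v(t)\le(n+1)^KB$ for each $t$. Summing over $t$, we get $E_v|r(T)|^2\le Cn^{4K+2}m\delta^2$. This bound and \eqref{eq:bias} hold for every $u\in\Omega(x,b)$ with the same $r$. Hence the real part of $r$ is a correction with $N\le Cn^{2K+2}\delta$. \qed

\section{Proof of Theorem \ref{t3}}

Write $\rho=\rho(m,k)$. We use Theorem \ref{t4}, whose proof does not depend on this section.

\paragraph{Step 1: the lower bound.}
Fix a level with $\alpha_a\ne0$ and a feasible $(x,b)$ of size $n\ge k$. The function $N$ is a norm on a finite-dimensional space. It is the support function of the compact symmetric set of vectors
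\[
t\mapsto P_{x,b,u}(T=t)\{y+m^{-1/2}f(t)\},\qquad u\in\Omega(x,b),\quad y^2+E_{x,b,u}f(T)^2\le1 .
\]
The dual unit ball is the convex hull of this set. The number $\rho_a(x,b)$ is the distance from the constant function $1$ to the subspace of functions that vanish on $\{t_a=0\}$. By the Hahn--Banach theorem, some $\omega$ in the dual unit ball vanishes on $\{t_a>0\}$ and has $\sum_t\omega(t)=\rho_a(x,b)$.

Write $\omega$ as a finite convex combination, and regard the weights as the law of a random triple $(U,y,f)$. Given the triple, draw treatments with probabilities $p_h(x_j,b,U)$. Then $|y|\le1$, $Ef(T)^2\le1$, and
\begin{equation}\label{eq:dual}
E(y\mid T)=-m^{-1/2}E\{f(T)\mid T\}\ \text{ on }\{T_a>0\},\qquad Ey\ge\rho_a(x,b)-m^{-1/2}.
\end{equation}

Define two laws $P_0,P_1$, both with $\beta=b$, as equal mixtures of two types of cluster.
\begin{itemize}
\item A cluster of the first type has size $k$, confounder zero, all potential outcomes zero, and $X_j=(-1)^j\kappa_0e_l$. Here $e_l$ is a uniformly chosen coordinate vector.
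\item A cluster of the second type has covariates $x$ and the triple above. All its units have $Y_j(a)=V\in\{-1,1\}$, and their other potential outcomes are zero. Given the triple, $V$ is independent of the treatments, with mean $0$ under $P_0$ and mean $y$ under $P_1$.
\end{itemize}
The first type satisfies Assumption \ref{a2} because $2M\kappa_0\le L$. It contributes at least $4\kappa_0^2/(9d)\ge\kappa$ to the eigenvalue in Assumption \ref{a3}. So both laws belong to $\mathcal P_k$, and their estimands satisfy $|\tau_1-\tau_0|=|\alpha_aEy|/2$.

We may reveal the type of each cluster. For the second type, $V$ is observed only if $T_a>0$, and the law of the triple given the treatments depends only on $T$. The likelihood ratio of such a cluster is therefore $1+V\ind(T_a>0)E(y\mid T)$. By \eqref{eq:dual}, the $\chi^2$ divergence for one cluster is at most $1/m$. The likelihood ratio of the whole sample thus has second moment at most $e$ under $P_0$. For any estimator,
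\[
|\tau_1-\tau_0|\le E_1|\tilde\tau-\tau_1|+E_1|\tilde\tau-\tau_0|\le(1+\sqrt e)\max_{l=0,1}\{E_l(\tilde\tau-\tau_l)^2\}^{1/2}.
\]
Taking the supremum over $(a,x,b)$ gives $\mathcal R\ge c(\rho-m^{-1/2})$. The same construction with $y\equiv m^{-1/2}$ also has divergence at most $1/m$, and it gives $\mathcal R\ge cm^{-1/2}$. These two inequalities imply the lower bound.

\paragraph{Step 2: corrections at an estimated slope.}
Suppose $r_{ia}$ is computed from a nonrandom slope $b$ with $|b|\le M$ and $\Delta=|b-\beta|\le1/\log m$. We claim that
\begin{equation}\label{eq:r}
|E(r_{ia}\mid\F_i)|\le C\rho\,(1+\sqrt{mk}\,\Delta),\qquad E(r_{ia}^2\mid\F_i)\le Cm\rho^2 .
\end{equation}
Write $n=n_i$. If $(1-\epsilon)^n\le1/m$, both moments are at most $(1-\epsilon)^n$. The claim then follows from $m^{-1/2}(1-\epsilon)^{n/2}\le\delta(m,k)\le\rho$, which holds by \eqref{eq:mono} and Theorem \ref{t2}.

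Otherwise $n\le C\log m$. Assumption \ref{a2} gives
\[
X_{ij}^T(b_h-b_{h'})+U_{ih}-U_{ih'}\le L+2\Delta\qquad\text{for all }j,h,h'.
\]
Multiplying by $L/(L+2\Delta)$ shows that $\lambda_i\ge L/(L+2\Delta)$. Hence $b'=\lambda_ib$ satisfies $|b'-\beta|\le C\Delta$, and $U_i$ violates the inequalities defining $\Omega(X_i,b')$ by at most $C\Delta$.

By Hoffman (1952), the distance from a point to a nonempty polyhedron is at most a constant times its largest constraint violation, and the constant depends only on the coefficient matrix. Here that matrix depends only on $K$. So some $u'\in\Omega(X_i,b')$ has $|u'-U_i|\le C\Delta$.

The true assignment probabilities of each unit are within a factor $e^{\pm C\Delta}$ of those under $(b',u')$. Since $n\Delta\le C$, the likelihood ratio of the treatment vector is at most $C$. Its $\chi^2$ divergence is at most $(1+C\Delta^2)^n-1\le Cn\Delta^2$. By \eqref{eq:N} and Cauchy--Schwarz,
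\[
E(r_{ia}^2\mid\F_i)\le Cm\rho_a(X_i,b')^2,\qquad |E(r_{ia}\mid\F_i)|\le\rho_a(X_i,b')(1+C\sqrt{mn}\,\Delta).
\]
Finally, $\sqrt{n/k}\,\rho_a(X_i,b')\le C\rho$. For $n\le2k$ this follows from the definition of $\rho$. For $n>2k$, Theorem \ref{t2} and \eqref{eq:mono} bound the left side by $Cn^{2K+3}(1-\epsilon)^{n/4}\rho\le C\rho$. This proves \eqref{eq:r}.

\paragraph{Step 3: the upper bound.}
When $T_{ia}>0$, $S_{ia}(b)$ is an average of $n_iT_{ia}$ terms $Y_{ij}e^{-b^TZ_{ijl}}$. Hence $\tilde S_{ia}(b)$ and its first two derivatives are bounded by $C$ on $|b|\le M$. Theorem \ref{t1} gives $E\{\tilde S_{ia}(\beta)\mid\F_i,T_i\}=\bar Y_i(a)$. Because $r_{ia}=1$ when $T_{ia}=0$, the estimator of $\mu_a$ before truncation equals
\begin{equation}\label{eq:dec}
\frac1m\sum_i\tilde S_{ia}(\hat\beta_{(i)})-R_a,\qquad R_a=\frac1m\sum_ir_{ia}\tilde S_{ia}(\hat\beta_{(i)}).
\end{equation}

Condition on one half, suppose its event $\mathcal E$ holds, and let $b$ be its estimate. The terms of $R_a$ from the other half are independent. By \eqref{eq:r}, each has second moment at most $Cm\rho^2$ and mean bounded by
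\[
|E\{r_{ia}\tilde S_{ia}(b)\}|\le|E\{\bar Y_i(a)E(r_{ia}\mid\F_i)\}|+C\Delta E|r_{ia}|\le C\rho\,(1+\sqrt{mk}\,\Delta).
\]
Let $\mathcal E^*$ be the intersection of the events $\mathcal E$ for the two halves. Treating each half in turn and using Theorem \ref{t4},
\begin{equation}\label{eq:rem}
E(R_a^2;\mathcal E^*)\le C\rho^2 .
\end{equation}
The first term of \eqref{eq:dec} is within $C\max_i|\hat\beta_{(i)}-\beta|$ of an average of independent bounded variables with mean $\mu_a$. Its mean squared error on $\mathcal E^*$ is thus at most $C/m$. Truncation cannot increase the error, and it limits the contribution from the complement of $\mathcal E^*$ to $C/m$. Summing over $a$ completes the proof. \qed

\section{Proof of Theorem \ref{t4}}

We have $\psi_i(\beta)=n_i^{-2}\sum_{j,l}Z_{ijl}/(1+e^{\beta^TZ_{ijl}})$. Each summand has conditional mean zero, by the exchange in the proof of Theorem \ref{t1} and the identity $(1+e^y)^{-1}=e^{-y}(1+e^{-y})^{-1}$. Changing one treatment changes $\psi_i(\beta)$ by at most $C/n_i$. The Efron--Stein inequality, applied given $\F_i$, gives $E|\psi_i(\beta)|^2\le C/k$. Let $\bar\psi$ be the average of $\psi_i(\beta)$ over $\mathcal H$. The bounded differences inequality, applied to each coordinate given all the $\F_i$, gives
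\begin{equation}\label{eq:tail}
P(|\bar\psi|>y)\le Ce^{-cmky^2}.
\end{equation}

On $|b|\le M$ we have $\nabla^2\Lambda_i(b)\succeq c\Sigma_i$, where $\Sigma_i=n_i^{-2}\sum_{j,l}Z_{ijl}Z_{ijl}^T$. The events $\{A_{ij}=h,A_{il}=0\}$ show that, for any $b$,
\[
E\{(b^TZ_{ijl})^2\mid\F_i\}\ge\epsilon^2\sum_{h=1}^K\{(X_{ij}-X_{il})^Tb_h\}^2 .
\]
So the smallest eigenvalue of $E\Sigma_i$ is at least $2\epsilon^2\kappa$, which proves the claim about $J$.

The entries of $\Sigma_i$ are bounded. By Hoeffding's inequality, the average loss is $c$-strongly convex on $|b|\le M$ except with probability at most $Ce^{-cm}$. When it is, comparing its values at $\hat\beta$ and $\beta$ gives $|\hat\beta-\beta|\le C_1|\bar\psi|$. Let $\mathcal E$ be the intersection of this event with $\{C_1|\bar\psi|\le1/\log m\}$. The three stated bounds follow from \eqref{eq:tail}.

If $\limsup|\beta|<M$, then $\hat\beta$ is an interior point with probability tending to one. The second and third derivatives of $\Lambda_i$ are bounded. Taylor's theorem and Chebyshev's inequality give $\bar\psi=\{J+o_p(1)\}(\hat\beta-\beta)$, and the expansion follows. \qed

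\section{Proof of Theorem \ref{t5}}

\paragraph{Parts (i) and (ii).}
By \eqref{eq:facts}, the concave function $\Gamma(s)-s$ equals $\gamma_0/2$ at zero and tends to $-\infty$. It therefore has a unique zero $\gamma>0$. It is at least $(\gamma_0/2)(1-s/\gamma)$ for $s\le\gamma$, and at most this value for $s\ge\gamma$. Taking $s=\log m/(2k)$ gives
\[
\sqrt m\,\delta(m,k)\le(1-\epsilon)^{(k-k^*)/2}\quad\text{if }k\ge k^*,
\]
and the reverse inequality if $k\le k^*$. With Theorems \ref{t2} and \ref{t3}, the reverse inequality proves the first claim in (i).

For $k=k^*+y$ with $y\ge0$, we have $k\le(1+k^*)(1+y)$. Theorem \ref{t2} then gives
\[
\sqrt{mk}\,\rho(m,k)\le C(1+k^*)^{2K+3}(1-\epsilon)^{y/4}.
\]
This proves the second claim for any $C_0>4(2K+3)/\gamma_0$. Part (ii) follows from Theorems \ref{t2} and \ref{t3}, because the concave function $\Gamma$ is continuous on $(0,\infty)$.

\paragraph{Part (iii).}
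Let $\lambda=1-2\epsilon=1/\cosh g$, so that $G(0)=g$. We first show that
\begin{equation}\label{eq:QG}
\log(\lambda\cosh G)\le Q\le q(G),\qquad q(\eta)=\tfrac12\log(1+\lambda^2\sinh^2\eta).
\end{equation}
By Cauchy--Schwarz and convexity of the modulus,
\[
e^{Q(\zeta)}\ge|\zeta|+|1-\zeta|\ge|\zeta-\epsilon|+|\zeta-1+\epsilon|=\lambda\cosh G(\zeta).
\]
For the upper bound, write $1-2\zeta=\lambda\cosh(\eta+i\vartheta)$ with $\eta=G(\zeta)$. Put $y=\cos\vartheta/\cosh\eta$ and choose $p\in I$ with $1-2p=\lambda y$. Then
\[
\frac{|\zeta|^2}p+\frac{|1-\zeta|^2}{1-p}=1+\frac{|\zeta-p|^2}{p(1-p)}=1+\lambda^2\sinh^2\eta\,\frac{1-y^2}{1-\lambda^2y^2}\le e^{2q(\eta)}.
\]
This proves \eqref{eq:QG}.

For $\eta>g$, an admissible $\varphi$ is at most $0$ on $I$ and at most $s+q(\eta)$ on the ellipse $\{G=\eta\}$. The maximum principle on $\{0<G<\eta\}$ gives
\begin{equation}\label{eq:two}
\Gamma(s)\le g\{s+q(\eta)\}/\eta .
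\end{equation}
As $\eta\to\infty$, $q(\eta)-\eta\to\log(\lambda/2)$. Hence $\Gamma(s)<g$ when $s<\log(2/\lambda)$. Conversely, $G\le\log(2\cosh G)\le\log(2/\lambda)+Q$, so $G$ is admissible and $\Gamma(s)=g$ when $s\ge\log(2/\lambda)$. Since $g<\log(2/\lambda)$, we have $\Gamma(g)<g$ and thus $\gamma<g$. Taking $s=\gamma$ and $\eta=2g$ in \eqref{eq:two} gives $\gamma\le q(2g)=\frac12\log(1+4\sinh^2g)$.

The convex function $\log(\lambda\cosh\eta)$ lies above its tangent $(\eta-g)\tanh g$. By \eqref{eq:QG}, $G\tanh g$ is admissible at $s=g\tanh g$, and its value at zero is $s$. Hence $\gamma\ge g\tanh g$.

Finally let $w=\epsilon/(1-\epsilon)=\tanh^2(g/2)$. Then
\begin{align*}
(1+w)\,g\tanh g&=4\sqrt w\,\operatorname{artanh}\sqrt w\ge4w(1+w/3+w^2/5),\\
(1+w)\,\gamma_0&=(1+w)\log(1+w)\le w(1+w/2).
\end{align*}
The quadratic $4(1+w/3+w^2/5)-3.8(1+w/2)=(6-17w+24w^2)/30$ has negative discriminant and so is positive. Therefore $g\tanh g\ge3.8\gamma_0$. \qed

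\section{Proof of Theorem \ref{t6}}

By \eqref{eq:rem} and Theorem \ref{t5}(i), $R_a=o_p\{(mk)^{-1/2}\}$. Expand the first term of \eqref{eq:dec} about $\beta$ in each half. The second derivatives are bounded, and the average gradient in each half differs from its mean by $o_p(1)$. Insert the expansion from Theorem \ref{t4}, noting that each half contains a fraction $1/2+O(1/m)$ of the clusters. This gives the stated expansion for the estimator before truncation. The same argument shows that each estimate of $\mu_a\in[-1,1]$ is consistent before truncation, so truncation is inactive with probability tending to one.

We have $E(\xi_i\mid\F_i)=\sum_a\alpha_a\bar Y_i(a)-\tau$, so $\sigma^2=\sigma_0^2+E\var(\xi_i\mid\F_i)$. To bound the last term, consider
\[
\frac{n_i^{-2}\sum_{j,l}\ind(A_{ij}=a)Y_{ij}(a)e^{-\beta^TZ_{ijl}}}{\max(T_{ia}/n_i,\ \epsilon/2)} .
\]
This variable is bounded, and it changes by at most $C/n_i$ when one treatment changes. Its conditional variance is at most $C/n_i$ by the Efron--Stein inequality. It equals $\tilde S_{ia}(\beta)$ unless $T_{ia}<n_i\epsilon/2$, an event of conditional probability at most $e^{-n_i\epsilon^2/2}$. Thus $\var\{\tilde S_{ia}(\beta)\mid\F_i\}\le C/k$. With Theorem \ref{t4}, this gives $\sigma^2\le\sigma_0^2+C/k$.

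Now assume $\liminf k\sigma^2>0$ and $m\sigma^2\to\infty$. The $\xi_i$ are bounded and have mean zero, so Lindeberg's condition holds. The remainder in the expansion is $o_p(\sigma/\sqrt m)$. Hence $\sqrt m(\hat\tau-\tau)/\sigma\to N(0,1)$.

It remains to treat $\hat\sigma$. Bounded derivatives and Theorem \ref{t4} give $\hat D-D=o_p(1)$ and $\hat J-J=o_p(1)$. By \eqref{eq:r}, $m^{-1}\sum_ir_{ia}^2=O_p(m\rho^2)=o_p(1/k)$. Comparing $\hat\xi_i$ with $\xi_i$ term by term,
\begin{align*}
\frac1m\sum_i(\hat\xi_i-\xi_i)^2
&\le o_p(1/k)+O_p\{(mk)^{-1}\}+C(\hat\tau-\tau)^2+o_p(1)\,\frac1m\sum_i|\psi_i(\beta)|^2\\
&=o_p(\sigma^2).
\end{align*}
Also $\var(m^{-1}\sum_i\xi_i^2/\sigma^2)\le C/(m\sigma^2)\to0$. Therefore $\hat\sigma/\sigma\to1$ in probability, and the studentized limit follows. \qed

\end{document}
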